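\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calo}{\mathcal{O}}
\newcommand{\cale}{\mathcal{E}}
\newcommand{\calf}{\mathcal{F}}
\newcommand{\RSE}{\mathrm{RSE}}
\newcommand{\NMW}{N_{\mathrm{MW}}}
\newcommand{\NBK}{N_{\mathrm{BK}}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}

\title{Sharp lower bounds for row selection in Kaczmarz methods for $AXB=C$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

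\begin{abstract}
We ask how much block Kaczmarz methods for a consistent equation $AXB=C$ can gain from a better choice of rows. For all $A$, $B$ and stepsizes $0<\alpha<2\,\|B\|^{-2}$, we give a lower bound on the worst-case error after $k$ steps of any row selection rule, even one that knows the solution. The bound is the value of an ADI shift problem in which the sum of the shifts is limited, instead of their number. For every $B$ it is sharp: one cyclic sweep on explicit matrices $A$ with three columns comes arbitrarily close to it.

Suppose further that $\alpha=\|B\|^{-2}$ and that the singular values of $B$ are dense enough, relative to the accuracy and to the logarithm of the number of rows of $A$. Then the worst-case iteration count of the maximal weighted residual rule is at most $\pi/2+o(1)$ times that of the best rule, as the tolerance tends to zero and $\kappa(B)\to\infty$. The constant $\pi/2$ cannot be lowered. For a fixed $B$, in contrast, the ratio is unbounded as $A$ and the tolerance vary.
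\end{abstract}

\noindent{\bf Keywords:} Kaczmarz method, linear matrix equation, lower bound, greedy row selection, ADI shifts, Zolotarev problem

\noindent{\bf MSC Classification:} 15A24, 41A20, 65F10

\section{Introduction}

Let $A\in\R^{m\times p}$ have no zero rows, let $B\in\R^{q\times n}$ be nonzero, and suppose that
\begin{equation}\label{eq:AXB}
AXB=C
\end{equation}
has a solution. Wang, Liu, Qu, and Hochstenbach \cite{WLQH}, with color image restoration in view, study iterations of the form
\begin{equation}\label{eq:it}
X^{k+1}=X^k+\tfrac{\alpha}{\|A_{i_k,:}\|^2}\,A_{i_k,:}^T\,R^k_{i_k,:}\,B^T,
\qquad R^k=C-AX^kB,\qquad 0<\alpha<2\,\|B\|^{-2}.
\end{equation}
The methods differ in the choice of $i_k$. The block Kaczmarz (BK) method takes the rows cyclically. The randomized (RBK) method of Xing, Bao, and Li \cite{XBL} samples them in proportion to their squared norms. The relaxed greedy (RGRBK) method, modeled on \cite{BW1,BW2}, has a parameter $\theta\in[0,1]$ and draws an index with
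\begin{equation}\label{eq:greedy}
\frac{\|R^k_{i_k,:}\|^2}{\|A_{i_k,:}\|^2}\ \ge\
\theta\,\max_i\frac{\|R^k_{i,:}\|^2}{\|A_{i,:}\|^2}+(1-\theta)\,\frac{\|R^k\|_F^2}{\|A\|_F^2}.
\end{equation}
The case $\theta=\frac12$ is called GRBK. The case $\theta=1$, with ties resolved by the smallest index, is the maximal weighted residual (MWRBK) method.

Write $\kappa_F(A)=\|A\|_F/\sigma_{\min}(A)$ and $\kappa(B)=\|B\|/\sigma_{\min}(B)$, where $\sigma_{\min}$ is the smallest nonzero singular value. For $\alpha=\|B\|^{-2}$, the convergence factor of RBK in mean square is at most
\begin{equation}\label{eq:delta}
\delta=1-\kappa_F(A)^{-2}\,\kappa(B)^{-2}.
\end{equation}
The authors of \cite{WLQH} prove bounds at least as good for the greedy methods and recommend MWRBK. They also observe that BK with a favorable ordering can be much faster than RBK. This leaves open how much some other rule could gain.

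Our answer rests on a feature of \eqref{eq:AXB} that a linear system $Ax=b$ does not have. Each singular value $\sigma_j$ of $B$ gives rise to a Kaczmarz iteration with its own relaxation parameter $\alpha\sigma_j^2$, and \emph{one row sequence has to serve all these parameters}. Choosing the rows is therefore a problem of rational approximation on the spectrum of $B$.

\medskip\noindent{\bf Related work.}
For linear systems, Strohmer and Vershynin \cite{SV} show that the worst-case relative mean square error of the randomized method is at least $1-2k\,\kappa_F(A)^{-2}$. Lower bounds that remain positive for large $k$ follow from \cite{DSP,St}, again for independent sampling. The best sampling distribution for the standard upper bound is found in \cite{DSP}, and the one-step constant of the maximal residual rule is studied in \cite{Nu,GMMN}. Kahan's determinant argument \cite{Ka} applies to every row order, but does not see the conditioning of $A$. The tightness results for cyclic methods in \cite{SY,YD} concern that one rule. The complexity bounds in \cite{LS,DEM} cover wide classes of algorithms, but on specially constructed matrices. Our lower bounds hold for each given $A$ and all rules. We are not aware of an earlier bound of this kind that contains both the conditioning and the factor $\log(1/\eps)$.

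\medskip\noindent{\bf Some connections with other methods.}
The optimal shifts of the alternating direction implicit (ADI) method solve a problem of Zolotarev; see \cite{Wa,BT}, and \cite{BG} for discrete spectra. We need the following variant. For a compact set $S\subset(0,\infty)$ and $T\ge0$, let
\begin{equation}\label{eq:Z}
Z(S,T):=\inf\Big\{\max_{s\in S}\ \prod_{\ell=1}^M\frac{|s-c_\ell|}{s+c_\ell}\ \Big|\ M\ge0,\ \ c_\ell>0,\ \ \sum_{\ell=1}^Mc_\ell\le T\Big\}.
\end{equation}
The number of shifts is free, and a shift $c$ costs $c$. Our reduction to \eqref{eq:Z} uses the factorization behind Bode's sensitivity integral in control theory \cite{FL}. Our examples steer a vector by a long product of relaxed projections. A similar idea is used for a different purpose in \cite{KP}.

\medskip\noindent{\bf Our contributions.}
The matrix $A$ enters through constants $\lambda_1\ge\lambda_2\ge\dots\ge\lambda\ge\kappa_F(A)^{-2}$, defined in Section~\ref{sec:pre}. The matrix $B$ enters through the set $S$ of the numbers $2/(\alpha\sigma_j^2)-1$. Errors and iteration counts refer to the worst right-hand side $C$.

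We first prove that no rule achieves a relative error below $Z(S,k\lambda_1)$ in $k$ steps. For every $B$ and $\alpha$, this is the best possible bound in terms of $k\lambda_1$. The reason is that rows taken along a polygon on a sphere in $\R^3$ reproduce any ADI shift, asymptotically at its cost in \eqref{eq:Z}.

Next, we estimate $Z$ for finite sets that fill an interval and compare the result with MWRBK. Table~\ref{tab:overview} gives an overview. When the singular values of $B$ are dense enough, the largest possible gain over MWRBK tends to $\pi/2$ as $\eps\to0$ and $\kappa(B)\to\infty$. If moreover the rows of $A$ are optimally scaled, the largest possible gain over the count given by \eqref{eq:delta} tends to $\pi$ (Remark~\ref{rem:pi}). Some density assumption is needed: if $B$ has $D$ distinct nonzero singular values, then there are matrices $A$ on which MWRBK loses a factor of almost $\log(1/\eps)/(2D)$ against BK.

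\begin{table}[htb]
\centering\small
\caption{Steps needed for relative error $\eps$, to leading order and in units of $b\log(1/\eps)/(2\lambda)$. Here $\alpha=\|B\|^{-2}$, $b=2\kappa(B)^2-1>1$, and $K$ is the complete elliptic integral of the first kind with modulus $1/b$.}\label{tab:overview}
\medskip
\begin{tabular}{llll}
\hline
Rule & Matrices & Steps & Result\\ \hline
Any & $A$, $B$, $\eps$ as in Theorem~\ref{thm:main}(a) & $\ge 1/K$ & Thm.~\ref{thm:count}\\
BK & Constructed $A$, any $B$ & $\le 1/K$ & Props.~\ref{prop:Z}, \ref{prop:A}\\
MWRBK & Any $A$, any $B$ & $\le(1+1/b)^2$ & Prop.~\ref{prop:up}\\
MWRBK & Constructed $A$, any $B$ & $\ge1$ & Prop.~\ref{prop:slow}\\ \hline
\end{tabular}
\end{table}

Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:low} contains the lower bounds and Section~\ref{sec:sharp} the matching construction. The greedy methods are treated in Section~\ref{sec:greedy}. Section~\ref{sec:ex} gives examples, including the color image model, and Section~\ref{sec:con} concludes.

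\section{Notations and preliminaries}\label{sec:pre}

Let $z_i=A_{i,:}^T/\|A_{i,:}\|$ be the normalized rows of $A$. Let $\sigma_1\ge\dots\ge\sigma_d>0$ be the nonzero singular values of $B$, with orthonormal left singular vectors $u_1,\dots,u_d$. We put
\[
\omega_j=\alpha\sigma_j^2\in(0,2),\qquad s_j=2/\omega_j-1,\qquad S=\{s_1,\dots,s_d\},
\]
so that $0<s_1\le\dots\le s_d$. Throughout, $X^0=0$ and $X_*=A^+CB^+$. As $C$ runs through the consistent right-hand sides, $X_*$ runs through all matrices $\sum_jx_ju_j^T$ with $x_j\in\range(A^T)$. By \eqref{eq:it}, the error $E^k=X_*-X^k$ satisfies $E^{k+1}=E^k-\alpha z_{i_k}z_{i_k}^TE^kBB^T$. Hence
\begin{equation}\label{eq:Phi}
E^k=\sum_{j=1}^d\Phi_k(s_j)\,x_ju_j^T,\qquad
\Phi_k(s):=\big(I-\tfrac2{1+s}\,z_{i_{k-1}}z_{i_{k-1}}^T\big)\cdots\big(I-\tfrac2{1+s}\,z_{i_0}z_{i_0}^T\big).
\end{equation}
Each factor is a normal matrix with eigenvalues in $\{1,\frac{s-1}{s+1}\}$. It is therefore a contraction for every complex $s$ with $\operatorname{Re}s\ge0$.

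The relative solution error is $\RSE_k=\|E^k\|_F/\|X_*\|_F$. For $0<\eps<1$ we define
\[
\cale_k(A,B):=\max_{X_*\ne0}\ \min_{i_0,\dots,i_{k-1}}\RSE_k,\qquad
N_*(\eps):=\min\{k\mid \cale_k(A,B)\le\eps\}.
\]
The rows are chosen after $X_*$. A lower bound on $\cale_k$ thus applies to every deterministic rule and to every realization of a randomized rule. We write $\NBK(\eps)$ and $\NMW(\eps)$ for the least $k$ such that BK, respectively MWRBK, has $\RSE_k\le\eps$ for all $X_*\neq0$. Both numbers are at least $N_*(\eps)$.

For $r\ge1$, let
\begin{equation}\label{eq:lam}
\lambda_r=\lambda_r(A):=\min\big\{\max_i\|z_i^TV\|^2\ \big|\ V\in\R^{p\times r},\ \range(V)\subseteq\range(A^T),\ \|V\|_F=1\big\}.
\end{equation}
The objective depends on $VV^T$ only. Thus $\lambda_r$ is nonincreasing in $r$ and takes a constant value $\lambda\le1$ for $r\ge\rank(A)$. The number $\lambda_1$ is the one-step constant of the maximal residual rule in \cite{Nu,GMMN}. By the minimax theorem, $\lambda$ is the supremum of $\kappa_F^{-2}$ over all row scalings of $A$, which is the quantity optimized in \cite{DSP}.

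The next lemma is a standard rank reduction; cf.~\cite{NRT,SYZ}. We include the short proof.

\begin{lemma}\label{lem:rank}
We have $\lambda\ge\kappa_F(A)^{-2}$. If $\eta>0$ and $r\,(\eta-\log(1+\eta))>2\log m$, then $\lambda_r\le(1+\eta)\,\lambda$.
\end{lemma}
\begin{proof}
For $V$ as in \eqref{eq:lam}, a weighted average gives $\max_i\|z_i^TV\|^2\ge\|AV\|_F^2/\|A\|_F^2\ge\kappa_F(A)^{-2}$.

Now let $V\in\R^{p\times p}$ attain $\lambda$. After multiplication by an orthogonal matrix on the right, its columns are orthogonal. Let $\Gamma\in\R^{p\times r}$ consist of independent random signs, so that $\|V\Gamma\|_F^2=r$. For fixed $i$, the $r$ entries $\xi$ of $z_i^TV\Gamma$ are independent and satisfy $\E\,e^{t\xi}\le e^{t^2\lambda/2}$. Averaging over a Gaussian $t$ gives $\E\,e^{\tau\xi^2/\lambda}\le(1-2\tau)^{-1/2}$ for $0\le\tau<\frac12$. With $2\tau=\eta/(1+\eta)$, Markov's inequality yields
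\[
\mathbb P\big(\|z_i^TV\Gamma\|^2>(1+\eta)\,r\lambda\big)\le(1+\eta)^{r/2}e^{-r\eta/2}<1/m .
\]
Hence some realization of $r^{-1/2}V\Gamma$ has objective value at most $(1+\eta)\lambda$.
\end{proof}

For $0<a<b$, let $K$ and $\mathsf E$ be the complete elliptic integrals of the first and second kind with modulus $a/b$. Let $K'$ and $\mathsf E'$ be those with the complementary modulus $(1-a^2/b^2)^{1/2}$. In particular,
\[
K=\int_0^{\pi/2}\big(1-\tfrac{a^2}{b^2}\sin^2t\big)^{-1/2}dt,\qquad\text{and we put}\quad\gamma:=\frac{2K}{b}.
\]
Both $K$ and $K'$ exceed $\pi/2$, and $K\to\pi/2$ as $a/b\to0$. We use two classical results. The first is Legendre's relation $K\mathsf E'+\mathsf EK'-KK'=\pi/2$ \cite[\S19.7]{DLMF}. The second concerns Zolotarev's shifts $c_\ell=b\operatorname{dn}\big(\frac{2\ell-1}{2M}K'\big)$, $\ell=1,\dots,M$, where $\operatorname{dn}$ has the complementary modulus. They satisfy
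\begin{equation}\label{eq:zol}
\max_{a\le s\le b}\ \prod_{\ell=1}^M\frac{|s-c_\ell|}{s+c_\ell}\le2\,e^{-\pi MK/K'};
\end{equation}
see \cite{Wa} and \cite[Cor.~3.2]{BT}. The function $\operatorname{dn}$ is positive and decreasing on $[0,K']$, with $\operatorname{dn}(0)=1$ and integral $\pi/2$.

\section{Lower bounds for arbitrary row selection}\label{sec:low}

In Section~\ref{sec:red} we bound $\cale_k$ from below by $Z$. In Section~\ref{sec:est} we estimate $Z$, and in Section~\ref{sec:cnt} we deduce an iteration count.

\subsection{Reduction to a shift problem}\label{sec:red}

Let $\calf_T$ be the set of real rational functions $f$ such that $|f(s)|\le1$ for $\operatorname{Re}s\ge0$ and
\[
f(s)=1-2t/s+\calo(s^{-2})\quad(s\to\infty)\qquad\text{for some }t\le T.
\]
This set is convex. By \eqref{eq:Phi}, for every real unit vector $v$ and every row sequence,
\begin{equation}\label{eq:member}
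v^T\Phi_k(\cdot)\,v\in\calf_T\qquad\text{whenever}\qquad\sum_{\nu=0}^{k-1}(z_{i_\nu}^Tv)^2\le T.
\end{equation}

\begin{lemma}\label{lem:schur}
Let $T\ge0$, let $J\subseteq\{1,\dots,d\}$ be nonempty, and put $S_J=\{s_j\mid j\in J\}$. There are weights $y_j\ge0$, $j\in J$, with sum one such that
\[
\sum_{j\in J}y_j\,f(s_j)^2\ge Z(S_J,T)^2\qquad\text{for all }f\in\calf_T.
\]
\end{lemma}
\begin{proof}
Write $Z=Z(S_J,T)$. We first show that $\max_{S_J}|f|\ge Z$ for each $f\in\calf_T$. Let $\xi_1,\dots,\xi_M$ be the zeros of $f$ in the open right half-plane, with multiplicities. Put $c_\ell=\operatorname{Re}\xi_\ell$ and
\[
g(s)=f(s)\prod_{\ell=1}^M\frac{s+\bar\xi_\ell}{s-\xi_\ell}=1-\frac{2c_0}{s}+\calo(s^{-2}),\qquad c_0:=t-\sum_{\ell=1}^Mc_\ell .
\]
The function $g$ has no poles in the closed right half-plane and no zeros in the open one. On the imaginary axis, $|g|=|f|\le1$. By the maximum principle, $\phi=-\log|g|$ is a nonnegative harmonic function in the open half-plane. Harnack's inequality there gives $s\,\phi(s)\le s'\phi(s')$ for $0<s<s'$. Letting $s'\to\infty$, we find that $c_0\ge0$ and $|g(s)|\ge e^{-2c_0/s}$ for $s>0$.

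For real $s>0$ we also have
\[
\Big|\frac{s-\xi_\ell}{s+\bar\xi_\ell}\Big|^2=\frac{(s-c_\ell)^2+(\operatorname{Im}\xi_\ell)^2}{(s+c_\ell)^2+(\operatorname{Im}\xi_\ell)^2}\ge\Big(\frac{s-c_\ell}{s+c_\ell}\Big)^2 .
\]
Take an integer $M'>c_0/s_1$. Since $e^{-2x}\ge\frac{1-x}{1+x}$ for $0\le x<1$, we obtain
\[
|f(s)|\ge\Big(\frac{s-c_0/M'}{s+c_0/M'}\Big)^{M'}\prod_{\ell=1}^M\frac{|s-c_\ell|}{s+c_\ell}\qquad(s\in S_J).
\]
The shifts on the right add up to $t\le T$, so $\max_{S_J}|f|\ge Z$.

If $Z=0$, any weights will do. Otherwise, the convex set $\{(f(s_j))_{j\in J}\mid f\in\calf_T\}$ is disjoint from the open cube $(-Z,Z)^J$. A separating hyperplane gives numbers $\tilde y_j$ with $\sum|\tilde y_j|=1$ and $\sum\tilde y_jf(s_j)\ge Z$ for all $f\in\calf_T$. Take $y_j=|\tilde y_j|$ and apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{theorem}\label{thm:low}
For all $A$, $B$, $0<\alpha<2\,\|B\|^{-2}$, and $k\ge0$, the following hold.
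\begin{itemize}
\item[(a)] $\cale_k(A,B)\ge Z(S,\,k\lambda_1)$.
\item[(b)] If $J_1,\dots,J_r\subseteq\{1,\dots,d\}$ are nonempty and disjoint, and $0<\tau<1$, then
\[
\cale_k(A,B)\ge\sqrt\tau\,\min_{1\le\ell\le r}Z\Big(S_{J_\ell},\,\frac{k\lambda_r}{1-\tau}\Big).
\]
\end{itemize}
\end{theorem}
\begin{proof}
(a) Let the unit vector $v$ attain $\lambda_1$. Take the weights of Lemma~\ref{lem:schur} for $J=\{1,\dots,d\}$ and $T=k\lambda_1$, and put $X_*=\sum_j\sqrt{y_j}\,v\,u_j^T$. Then $\|X_*\|_F=1$. For any row sequence, $f=v^T\Phi_kv$ lies in $\calf_T$ by \eqref{eq:member}. Therefore
\[
\|E^k\|_F^2=\sum_jy_j\,\|\Phi_k(s_j)v\|^2\ge\sum_jy_j\,f(s_j)^2\ge Z(S,T)^2 .
\]

(b) Write the columns of a minimizer in \eqref{eq:lam} as $\sqrt{\beta_\ell}\,v_\ell$, with unit vectors $v_\ell\in\range(A^T)$ and $\sum\beta_\ell=1$. Let $T=k\lambda_r/(1-\tau)$, take the weights of Lemma~\ref{lem:schur} on each $J_\ell$, and put
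\[
X_*=\sum_{\ell=1}^r\sum_{j\in J_\ell}\sqrt{\beta_\ell\,y_j}\ v_\ell\,u_j^T .
\]
Again $\|X_*\|_F=1$. For a given row sequence let $T_\ell=\sum_{\nu<k}(z_{i_\nu}^Tv_\ell)^2$. Then $\sum\beta_\ell T_\ell\le k\lambda_r=(1-\tau)T$. Hence the indices $\ell$ with $T_\ell\le T$ have total $\beta$-weight at least $\tau$. As in (a), each of them contributes at least $\beta_\ell\,Z(S_{J_\ell},T)^2$ to $\|E^k\|_F^2$.
\end{proof}

\subsection{Estimates for the shift problem}\label{sec:est}

Fix $0<a<b$. For $s,c>0$ let
\[
G(s,c)=\log\frac{s+c}{|s-c|}=2\operatorname{artanh}\,\min\Big\{\frac sc,\frac cs\Big\}\in(0,\infty].
\]
The second expression shows that $G(\cdot,c)$ is convex on $(0,c)$ and on $(c,\infty)$. The next lemma provides an average under which no shift gains more than $\gamma$ per unit of cost.

\begin{lemma}\label{lem:dual}
There is a probability measure $\varrho$ on $[a,b]$ such that
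\[
\int G(s,c)\,d\varrho(s)\le\gamma\,c\quad\text{for all }c>0,\qquad
\varrho(F)\le K\,\Big(\frac{2\,|F|}{b-a}\Big)^{1/2}\quad\text{for all Borel sets }F\subseteq[a,b],
\]
where $|F|$ denotes Lebesgue measure.
\end{lemma}
\begin{proof}
Let $\Delta(s)=|(s^2-a^2)(s^2-b^2)|^{1/2}$. The substitutions $s=a\sin t$ and $s^2=b^2-(b^2-a^2)\sin^2t$ give
\[
\int_0^a\frac{ds}{\Delta}=\frac Kb,\qquad\int_0^a\frac{s^2\,ds}{\Delta}=b\,(K-\mathsf E),\qquad
\int_a^b\frac{ds}{\Delta}=\frac{K'}b,\qquad\int_a^b\frac{s^2\,ds}{\Delta}=b\,\mathsf E'.
\]
For $x_0=b^2(1-\mathsf E/K)$ we therefore have
\begin{equation}\label{eq:x0}
\int_0^a\frac{s^2-x_0}{\Delta(s)}\,ds=0,
\end{equation}
which implies $0<x_0<a^2$. Define
\[
d\varrho(s)=\frac\gamma\pi\,\frac{s^2-x_0}{\Delta(s)}\,ds\qquad(a<s<b).
\]
This measure is positive. Its mass is $\frac2\pi(K\mathsf E'+\mathsf EK'-KK')=1$.

The potential $U(c)=\int G(s,c)\,d\varrho(s)$ is continuous on $[0,\infty)$ with $U(0)=0$, because the density lies in $L^{3/2}$. Since the density is smooth in $(a,b)$, we may differentiate at $c\ne a,b$, taking a principal value if $a<c<b$. With $\partial_cG=2s/(s^2-c^2)$ and $x=s^2$,
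\[
U'(c)=\frac\gamma\pi\int_{a^2}^{b^2}\Big(1+\frac{c^2-x_0}{x-c^2}\Big)\frac{dx}{\sqrt{(x-a^2)(b^2-x)}} .
\]
The Cauchy transform of the arcsine distribution now gives
\[
U'(c)-\gamma=\begin{cases}
\phantom{-}\gamma\,(c^2-x_0)/\Delta(c),&0<c<a,\\
\phantom{-}0,&a<c<b,\\
-\gamma\,(c^2-x_0)/\Delta(c),&c>b.
\end{cases}
\]
On $(0,a)$ the function $U(c)-\gamma c$ first decreases and then increases, and by \eqref{eq:x0} it returns to zero at $a$. It vanishes on $[a,b]$ and decreases afterwards. This proves the first inequality.

For $a<s<b$ we have $s^2\,((s+a)(s+b))^{-1/2}\le b/\sqrt2$. So the density of $\varrho$ is at most $\sqrt2\,K$ times the arcsine density $\pi^{-1}((s-a)(b-s))^{-1/2}$. Among sets of length $t\,(b-a)$, the arcsine measure is largest for two equal intervals at the endpoints. There it equals $\frac4\pi\arcsin\sqrt{t/2}$, which is at most $\sqrt t$ by the convexity of $\arcsin$ on $[0,1]$.
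\end{proof}

The \emph{gaps} of a finite set $S'\subset[a,b]$ are the components of $[a,b]\setminus S'$.

\begin{proposition}\label{prop:Z}
Let $S'\subset[a,b]$ be finite and nonempty, and let $T\ge0$.
\begin{itemize}
\item[(a)] $Z(S',T)\le2\,e^{4K}e^{-\gamma T}$.
\item[(b)] Suppose that the length of each gap of $S'$ is at most $h$ times its left endpoint. If $\zeta(T):=K\big(2h\,(T+b)/(b-a)\big)^{1/2}<1$, then
\[
Z(S',T)\ge\exp\Big(-\frac{\gamma\,T}{1-\zeta(T)}\Big).
\]
\end{itemize}
\end{proposition}
\begin{proof}
(a) For $T<2b$ the right-hand side exceeds one. Otherwise, take Zolotarev's shifts with $M=\lfloor2K'(T-b)/(\pi b)\rfloor\ge1$. Since $\operatorname{dn}$ decreases, their sum is at most $b+\pi bM/(2K')\le T$. Moreover,
\[
\pi MK/K'\ge\gamma\,(T-b)-\pi K/K'\ge\gamma T-4K,
\]
and \eqref{eq:zol} gives the claim.

(b) Take any shifts with sum at most $T$ and put $W(s)=\sum_\ell G(s,c_\ell)\ge0$. Let $H\ge0$ be a finite number with $W\ge H$ on $S'$. We have to show that $H\le\gamma T/(1-\zeta(T))$.

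The set $F=\{s\in[a,b]\mid W(s)<H\}$ is covered by gaps. Choose one point of $F$ in each gap that meets $F$, and call these points $x_1<\dots<x_N$. Between $x_i$ and $x_{i+1}$ lies a point of $S'$, where $W$ is larger than both $W(x_i)$ and $W(x_{i+1})$. So $W$ is not convex on $[x_i,x_{i+1}]$, and this interval contains a shift. The shift is an interior point, since $W$ is finite at both ends. We have found $N-1$ distinct shifts, and so $x_1+\dots+x_{N-1}\le T$. It follows that
\[
|F|\le h\,(x_1+\dots+x_N)\le h\,(T+b).
\]
Lemma~\ref{lem:dual} gives $\varrho(F)\le\zeta(T)$, and then $\gamma T\ge\int W\,d\varrho\ge H\,(1-\zeta(T))$.
\end{proof}

\subsection{The number of iterations}\label{sec:cnt}

For a given stepsize, we call $B$ \emph{$(r,h)$-dense} if $d>r$, $s_1<s_d$, and
\[
s_{j+r}\le(1+h)\,s_j\qquad\text{for }j=1,\dots,d-r.
\]
For $\alpha=\|B\|^{-2}$ we have $s_j\ge1$, so these inequalities follow from $\sigma_j^2\le(1+h/2)\,\sigma_{j+r}^2$.

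\begin{theorem}\label{thm:count}
Let $0<\alpha<2\,\|B\|^{-2}$, let $B$ be $(r,h)$-dense, and put $a=s_1$, $b=s_d$. Let $\eps^2<\tau<1$ and
\[
L=\log\frac{\sqrt\tau}{\eps},\qquad\zeta=\Big(\frac{h\,K\,(L+2K)}{1-a/b}\Big)^{1/2}.
\]
Then, for every $A$,
\[
N_*(\eps)\ge(1-\tau)\,(1-\zeta)\,\frac{b\,L}{2K\,\lambda_r(A)} .
\]
\end{theorem}
\begin{proof}
Put $T=N_*(\eps)\,\lambda_r/(1-\tau)$. The claim reads $T\ge(1-\zeta)L/\gamma$, so we may assume that $\zeta<1$ and $T\le L/\gamma$. Then $\zeta(T)\le\zeta(L/\gamma)=\zeta$.

Let $J_1,\dots,J_r$ be the residue classes modulo $r$ in $\{1,\dots,d\}$. Each $S_{J_\ell}$ satisfies the gap condition of Proposition~\ref{prop:Z}(b). For the two outer gaps this follows from $s_{1+r}\le(1+h)\,a$ and $b\le(1+h)\,s_{d-r}$. Theorem~\ref{thm:low}(b) now gives $\eps\ge\sqrt\tau\,e^{-\gamma T/(1-\zeta)}$, which is the claim.
\end{proof}

\begin{remark}
Theorems~\ref{thm:low} and~\ref{thm:count} remain true if the rule may also choose a stepsize $\alpha_k\in[0,\alpha]$ in each step. Each factor in \eqref{eq:Phi} is then replaced by a convex combination of itself and $I$, so \eqref{eq:member} still holds. Also, Theorem~\ref{thm:count} needs density only for a trailing part $s_{j_0},\dots,s_d$ of the spectrum, provided that we take $a=s_{j_0}$.
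\end{remark}

\section{Matrices for which the BK method approaches the bound}\label{sec:sharp}

We now work in $\R^3$, with standard basis $e_1$, $e_2$, and $v=e_3$. The rows of $A$ will be the edge directions of polygons that descend a sphere from near its north pole to near its south pole. The radius of the sphere is the shift. The constants in $\calo(\cdot)$ depend only on the shifts.

\begin{lemma}\label{lem:block}
Let $c>0$. For all small $\mu>0$ there are $N=c/\mu+\calo(1)$ unit vectors $z_1,\dots,z_N\in\R^3$ with $z_\nu^Tv=\sqrt\mu$ and $\sum_\nu z_\nu z_\nu^Tv=c\,v+\calo(\sqrt\mu)$ such that, uniformly in $s>0$,
\[
\big(I-\tfrac2{1+s}\,z_Nz_N^T\big)\cdots\big(I-\tfrac2{1+s}\,z_1z_1^T\big)\,v=\frac{s-c}{s+c}\,v+\calo(\sqrt\mu).
\]
\end{lemma}
\begin{proof}
Let $N=\lfloor c/\mu\rfloor-\lceil(1+c)^2/c\rceil$ and $t_\nu=(N-2\nu)\,\mu$ for $\nu=0,\dots,N$. We construct points $w_\nu$ with
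\[
\|w_\nu\|=c,\qquad v^Tw_\nu=t_\nu,\qquad\|w_{\nu-1}-w_\nu\|=2\sqrt\mu .
\]
The first two conditions describe a horizontal circle of radius $\rho_\nu=(c^2-t_\nu^2)^{1/2}$. The third asks for a horizontal distance $2\sqrt{\mu-\mu^2}$ between consecutive points. We have $\rho_\nu^2\ge c\,(c-|t_\nu|)\ge(1+c)^2\mu$ and $|\rho_\nu^2-\rho_{\nu-1}^2|\le4c\mu$. For small $\mu$ this gives
\[
|\rho_\nu-\rho_{\nu-1}|\le\frac{2c\,\sqrt\mu}{1+c}\le2\sqrt{\mu-\mu^2}\le\rho_\nu+\rho_{\nu-1}.
\]
Hence, starting from any $w_0$ on the first circle, the points can be chosen one after another. Since $c-t_0=\calo(\mu)$, we have $w_0=c\,v+\calo(\sqrt\mu)$ and $w_N=-c\,v+\calo(\sqrt\mu)$.

Put $z_\nu=(w_{\nu-1}-w_\nu)/(2\sqrt\mu)$. This is a unit vector with $z_\nu^Tv=\sqrt\mu$, and
\[
\sum_\nu z_\nu z_\nu^Tv=\tfrac12\,(w_0-w_N)=c\,v+\calo(\sqrt\mu).
\]
As $w_{\nu-1}$ and $w_\nu$ have equal norms, $z_\nu^T(w_{\nu-1}+w_\nu)=0$, and so $z_\nu^Tw_{\nu-1}=\sqrt\mu$. For every $s$ we obtain the identity
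\[
\big(I-\tfrac2{1+s}\,z_\nu z_\nu^T\big)(s\,v+w_{\nu-1})=s\,v+w_{\nu-1}-2\sqrt\mu\,z_\nu=s\,v+w_\nu .
\]
The whole product is thus a contraction that maps $(s+c)\,v+\calo(\sqrt\mu)$ to $(s-c)\,v+\calo(\sqrt\mu)$. Division by $s+c\ge c$ completes the proof.
\end{proof}

Let $c_1,\dots,c_M>0$ be shifts with $M\ge1$ and sum $T$, and put $\psi(s)=\prod_\ell\frac{s-c_\ell}{s+c_\ell}$. We define $A_\mu\in\R^{m\times3}$ by listing its rows. First come $n_0=\lceil\mu^{-1/2}\rceil$ copies of $e_1^T$ and $n_0$ copies of $e_2^T$. They are followed by the vectors of Lemma~\ref{lem:block} for $c_1,\dots,c_M$, in this order.

\begin{proposition}\label{prop:A}
As $\mu\to0$, we have $m\mu\to T$ and
\[
(1-o(1))\,\mu\le\kappa_F(A_\mu)^{-2}\le\lambda(A_\mu)\le\lambda_1(A_\mu)\le\mu .
\]
Moreover, one sweep of BK satisfies $\Phi_m(s)\to\psi(s)\,vv^T$ for every $s>0$.
\end{proposition}
\begin{proof}
The number of rows is $m=T/\mu+\calo(\mu^{-1/2})$, and $\|A_\mu\|_F^2=m$. The last column of $A_\mu^TA_\mu$ is $Tv+\calo(\sqrt\mu)$, and the eigenvalues of its leading $2\times2$ block are at least $n_0$. For small $\mu$, its smallest eigenvalue is therefore at least $T-\calo(\sqrt\mu)$. This proves the first inequality and shows that $A_\mu$ has rank three. The choice $V=v$ in \eqref{eq:lam} gives $\lambda_1\le\mu$.

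The first $2n_0$ steps of the sweep multiply $e_1$ and $e_2$ by $(\frac{s-1}{s+1})^{n_0}$, which tends to zero, and leave $v$ unchanged. The remaining steps are contractions. By Lemma~\ref{lem:block} they map $v$ to $\psi(s)\,v+\calo(\sqrt\mu)$.
\end{proof}

\begin{theorem}\label{thm:sharp}
For every $B$, every $0<\alpha<2\,\|B\|^{-2}$, and every $T>0$,
\[
\inf\big\{\cale_k(A,B)\ \big|\ A\text{ and }k\text{ such that }k\,\lambda_1(A)\le T\big\}=Z(S,T).
\]
The infimum is approached by one sweep of BK on matrices with three columns and unit rows, for which $\lambda_1(A)\,\kappa_F(A)^2$ is arbitrarily close to one.
\end{theorem}
\begin{proof}
Since $Z$ is nonincreasing in $T$, Theorem~\ref{thm:low}(a) gives one inequality. For the other, let $\eta>0$. There is a nonempty list of shifts with sum strictly less than $T$ and $\max_S|\psi|<Z(S,T)+\eta$. Indeed, a nearly optimal list may be scaled by a factor slightly below one, and an empty list may be replaced by the single shift $T/2$. For small $\mu$, Proposition~\ref{prop:A} gives $m\lambda_1(A_\mu)\le T$. By \eqref{eq:Phi}, it also gives $\RSE_m\le\max_{s\in S}\|\Phi_m(s)\|<Z(S,T)+\eta$ for every $X_*\neq0$.
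\end{proof}

\section{The greedy methods compared with the best rule}\label{sec:greedy}

From now on we use the stepsize $\alpha=\|B\|^{-2}$ recommended in \cite{WLQH}. Then
\[
a=s_1=1,\qquad b=s_d=2\,\kappa(B)^2-1,\qquad \tfrac2{1+b}=\omega_d\le\omega_j\le1 .
\]

\subsection{Upper and lower bounds for the greedy methods}

For large $\kappa(B)$, the rate in \eqref{eq:delta} can be nearly doubled. We use a norm in which the weighted residual measures the progress of a step exactly.

\begin{proposition}\label{prop:up}
For all $A$ and $B$, MWRBK with $\alpha=\|B\|^{-2}$ satisfies
\[
\RSE_k^2\le2\,\Big(1-\frac{4b\,\lambda}{(1+b)^2}\Big)^k,\qquad\text{and hence}\qquad
\NMW(\eps)\le1+\frac{(1+b)^2}{2b\,\lambda}\,\log\frac{\sqrt2}{\eps}.
\]
\end{proposition}
\begin{proof}
Let $Q_k=\sum_j\|E^ku_j\|^2/(2-\omega_j)$, so that $\frac12\|E^k\|_F^2\le Q_k\le\|E^k\|_F^2$. A step with row $i$ reduces $\|E^ku_j\|^2$ by $\omega_j(2-\omega_j)(z_i^TE^ku_j)^2$. Therefore
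\[
Q_k-Q_{k+1}=\sum_j\omega_j\,(z_i^TE^ku_j)^2=\alpha\,\|z_i^TE^kB\|^2=\alpha\,\frac{\|R^k_{i,:}\|^2}{\|A_{i,:}\|^2}.
\]
MWRBK maximizes this quantity. By \eqref{eq:lam}, the maximum is at least
\[
\alpha\lambda\,\|E^kB\|_F^2=\lambda\sum_j\omega_j\,\|E^ku_j\|^2\ge\lambda\,\omega_d\,(2-\omega_d)\,Q_k=\frac{4b\,\lambda}{(1+b)^2}\,Q_k .\qedhere
\]
\end{proof}

On $A_\mu$, the sweep of BK gains by moving the error away from the axis $v$. A greedy rule does not allow this to happen.

\begin{proposition}\label{prop:slow}
Fix $B$, let $\alpha=\|B\|^{-2}$, and let $A_\mu$ be built from shifts with sum $T$.
\begin{itemize}
\item[(a)] Let $0<\theta\le1$, $0<\eta<1$, and $X_*=v\,u_d^T$. For all small $\mu$, every row sequence that satisfies \eqref{eq:greedy} has
\[
\RSE_k^2\ge\Big(1-\frac{4\mu}{(1-\eta)\,b}\Big)^k\qquad\text{for all }k\ge0.
\]
\item[(b)] If $\max_S|\psi|<\eps<1$, then \ $\displaystyle\liminf_{\mu\to0}\frac{\NMW(\eps)}{\NBK(\eps)}\ge\frac{b\,\log(1/\eps)}{2\,T}$.
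\end{itemize}
\end{proposition}
\begin{proof}
(a) Put $\omega=\omega_d$ and $\nu=4\mu/((1-\eta)b)$, and note that $\omega(2-\omega)=b\,\omega^2$. The error has the form $x\,u_d^T$ with $x\in\R^3$. A step with row $z$ replaces $x$ by $\tilde x=x-\omega tz$, where $t=z^Tx$. Since $e_1^T$ and $e_2^T$ are rows of $A_\mu$, condition \eqref{eq:greedy} implies $x_1^2+x_2^2\le2t^2/\theta$.

Consider $P(x)=x_3^2-x_1^2-x_2^2=2x_3^2-\|x\|^2$. We have $\|\tilde x\|^2=\|x\|^2-b\,\omega^2t^2$. From $|z^Tv|\le\sqrt\mu$ we get $\tilde x_3^2\ge x_3^2-2\omega\sqrt\mu\,|tx_3|$. Hence
\begin{align*}
P(\tilde x)-P(x)&\ge b\,\omega^2t^2-4\omega\sqrt\mu\,|tx_3|\\
&\ge\eta\,b\,\omega^2t^2-\nu\,x_3^2
\ \ge\ \big(\eta\,b\,\omega^2-2\nu/\theta\big)\,t^2-\nu\,P(x).
\end{align*}
The second step is the arithmetic--geometric mean inequality, and the third uses $x_3^2\le P(x)+2t^2/\theta$. For small $\mu$ the coefficient of $t^2$ is nonnegative and $\nu<1$, so $P(\tilde x)\ge(1-\nu)P(x)$. The claim follows from $P(v)=1$ and $\|x\|^2\ge P(x)$.

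(b) Part (a), with $\theta=1$ and $\eta$ arbitrarily small, gives $\liminf\mu\,\NMW(\eps)\ge\frac b2\log(1/\eps)$. By Proposition~\ref{prop:A}, $\NBK(\eps)\le m$ for small $\mu$, and $m\mu\to T$.
\end{proof}

\subsection{The factor $\pi/2$}

We can now bound the largest possible gain over MWRBK from both sides.

\begin{theorem}\label{thm:main}
For every $\kappa_0>1$ and $\eta>0$ there is a $\chi>0$ with the following property. Let $\kappa(B)\ge\kappa_0$, $\alpha=\|B\|^{-2}$, and $0<\eps\le\chi$. Let $K$ have modulus $1/b$, where $b=2\kappa(B)^2-1$.
\begin{itemize}
\item[(a)] Suppose that $B$ is $(r,h)$-dense with $h\log(1/\eps)\le\chi$. Then every $A$ with $\rank(A)\le r$ or $\log m\le\chi\,r$ satisfies
\[
\NMW(\eps)\le\big((1+1/b)^2K+\eta\big)\,N_*(\eps).
\]
\item[(b)] There is a matrix $A$ with three columns such that
\[
\NMW(\eps)\ge(K-\eta)\,\NBK(\eps).
\]
\end{itemize}
Both $K$ and $(1+1/b)^2K$ tend to $\pi/2$ as $\kappa(B)\to\infty$.
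\end{theorem}
\begin{proof}
Put $L_0=\log(1/\eps)$. The numbers $K$ and $(1-1/b)^{-1}$ are bounded in terms of $\kappa_0$. Below, $o(1)$ refers to $\chi\to0$ and is uniform in all other data.

(a) We apply Theorem~\ref{thm:count} with $\tau=1/L_0$. Then $L=(1-o(1))L_0$ and $\zeta=o(1)$. If $\rank(A)\le r$, then $\lambda_r=\lambda$. If $\log m\le\chi r$, then $\lambda_r\le(1+o(1))\lambda$ by Lemma~\ref{lem:rank}. In both cases,
\begin{equation}\label{eq:final}
N_*(\eps)\ge(1-o(1))\,\frac{b\,L_0}{2K\lambda}.
\end{equation}
Since $\lambda\le1$, Proposition~\ref{prop:up} gives $\NMW(\eps)\le(1+o(1))(1+b)^2L_0/(2b\lambda)$. The quotient of the two bounds is $(1+o(1))(1+1/b)^2K$.

(b) By Proposition~\ref{prop:Z}(a) there are shifts with sum at most $(L_0+4K+\log4)/\gamma$ and $\max_S|\psi|<\eps$. For these shifts, the lower bound in Proposition~\ref{prop:slow}(b) is at least
\[
\frac{K\,L_0}{L_0+4K+\log4}=K-o(1).
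\]
It remains to take $A=A_\mu$ with $\mu$ small.
\end{proof}

For $r\ge3$, the matrix in (b) belongs to the class in (a). Since $\NBK\ge N_*$, the limiting constant $\pi/2$ is exact.

\begin{remark}\label{rem:pi}
The factor \eqref{eq:delta} corresponds to $N_\delta=2\log\eps/\log\delta\le(b+1)\,\kappa_F(A)^2L_0$ steps. Under the assumptions of Theorem~\ref{thm:main}(a), inequality \eqref{eq:final} gives
\[
N_\delta/N_*(\eps)\le\big(2\,(1+1/b)\,K+o(1)\big)\cdot\lambda\,\kappa_F(A)^2 .
\]
The last factor can be brought arbitrarily close to one by scaling the rows, which does not change $N_*$. For the matrices in part (b) it tends to one, and $\mu N_\delta\to(b+1)L_0$ as $\mu\to0$. These matrices therefore approach the constant $2(1+1/b)K$, whose limit for $\kappa(B)\to\infty$ is $\pi$.
\end{remark}

\begin{table}[htb]
\centering\small
\caption{The constants of Theorem~\ref{thm:main} and Remark~\ref{rem:pi}.}\label{tab:const}
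\medskip
\begin{tabular}{lccccc}
\hline
$\kappa(B)$ & 1.5 & 2 & 3 & 10 & $\infty$\\ \hline
Gain over MWRBK, examples: $K$ & 1.604 & 1.579 & 1.572 & 1.571 & $\pi/2$\\
Gain over MWRBK, upper bound: $(1+1/b)^2K$ & 2.652 & 2.062 & 1.763 & 1.587 & $\pi/2$\\
Gain over $\delta$, optimal scaling: $2(1+1/b)K$ & 4.126 & 3.609 & 3.329 & 3.157 & $\pi$\\ \hline
\end{tabular}
\end{table}

\section{Examples}\label{sec:ex}

The following examples illustrate the density assumption. We keep $\alpha=\|B\|^{-2}$.

\begin{example}[Gaussian $B$]
Let $B\in\R^{q\times4q}$ have independent standard normal entries. This is the shape of the $80\times320$ test matrix in \cite{WLQH}. As $q\to\infty$, the extreme singular values of $B/\sqrt{4q}$ tend almost surely to $\frac12$ and $\frac32$, and the limiting distribution has a positive density in between \cite{BS}. Hence $\kappa(B)\to3$. If $r=o(q)$, then every fixed subinterval eventually contains more than $r$ singular values, so $B$ is $(r,h)$-dense with $h\to0$.

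Let $\log m(q)=o(q)$, and choose $r=o(q)$ with $\log m(q)=o(r)$. Fix a sufficiently small $\eps$. By Theorem~\ref{thm:main} and Table~\ref{tab:const}, almost surely for all large $q$,
\[
\NMW(\eps)\le1.77\,N_*(\eps)\qquad\text{for every $A$ with at most $m(q)$ rows.}
\]
No assumption on the structure or the conditioning of $A$ is needed.
\end{example}

\begin{example}[The color image model]
Let $B$ have $D$ distinct nonzero singular values, and take the $D$ points of $S$ as shifts. Then $\psi$ vanishes on $S$. By Proposition~\ref{prop:A}, for every fixed $\eps$,
\[
\NBK(\eps)\le(1+o(1))\,\kappa_F(A_\mu)^2\sum_{s\in S}s\qquad(\mu\to0).
\]
The leading term does not depend on $\eps$. Proposition~\ref{prop:slow}(b) gives
\begin{equation}\label{eq:few}
\sup_A\ \frac{\NMW(\eps)}{\NBK(\eps)}\ge\frac{b\,\log(1/\eps)}{2\sum_{s\in S}s}\ge\frac{\log(1/\eps)}{2D}.
\end{equation}
In the restoration model of \cite{WLQH}, $B$ is a $3\times3$ cross-channel blurring matrix, so the supremum is at least $\frac16\log(1/\eps)$. The matrices $A_\mu$ are not blurring matrices. What \eqref{eq:few} shows is that a constant-factor guarantee for MWRBK in that model would have to use the structure of $A$.
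\end{example}

\begin{example}[The role of $h\log(1/\eps)$]
Let $0<h\le1$, and let the $s_j$ be the numbers $1,\,1+h,\,\dots,\,(1+h)^M=b$, each repeated $r\ge3$ times, where $M\ge1$. Then $B$ is $(r,h)$-dense and $\sum_{s\in S}s\le2b/h$. The first inequality in \eqref{eq:few} gives a supremum of at least $\frac14\,h\log(1/\eps)$ over matrices of rank three. So Theorem~\ref{thm:main}(a) fails, with any constant, if $h\log(1/\eps)$ is allowed to grow without bound.
\end{example}

\section{Conclusions}\label{sec:con}

We have related row selection in iteration \eqref{eq:it} to the choice of ADI shifts with a limited sum. This gives a lower bound on the worst-case error for all $A$, $B$, and rules. For each $B$, the bound is best possible in terms of $k\lambda_1(A)$ (Theorems~\ref{thm:low} and~\ref{thm:sharp}).

For $\alpha=\|B\|^{-2}$, the room for improving the methods of \cite{WLQH} depends on the spectrum of $B$. Under the density assumptions of Theorem~\ref{thm:main}, no rule gains more than a constant factor over MWRBK, and the best constant tends to $\pi/2$ for small tolerances and large $\kappa(B)$. If $B$ has few distinct singular values, a cyclic order can gain a factor of order $\log(1/\eps)$ on suitable matrices $A$.

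For finite $\kappa(B)$, a gap of $(1+1/b)^2$ remains between the two parts of Theorem~\ref{thm:main}. Our bounds concern the worst right-hand side. They do not cover momentum or stepsizes beyond $2\,\|B\|^{-2}$, and after a preliminary transformation of $B$ they apply to the transformed equation.

\end{document}
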